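\documentclass[a4paper, 11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\def\T{^{\rm T}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf The Exact Overshoot Exponent of Undirected Consensus Networks with Dominated Negative Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider continuous-time consensus on undirected signed networks in which the Laplacian of the negative links is always at most $\eps<1$ times that of the positive links, the weight ratios being otherwise unrestricted. We show that the largest factor by which the maximum state difference can grow on $N$ nodes lies between $N^\theta/45$ and $(N/2)^\theta$, for an explicit exponent $\theta=\theta(\eps)\in(0,1/2)$. The upper bound follows from an inequality of Liskevich and Semenov. Our contribution is the lower bound, which is achieved by a time-invariant planar network of degree at most four. If the positive weights may switch, one negative link with fixed ends and constant weight already produces a factor $N^{\theta-o(1)}$. As a consequence we determine exactly which $\ell^q$ norms admit size-independent consensus estimates in this class of networks.
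\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consensus algorithms with nonnegative weights keep every node state inside the interval spanned by the initial states. This fact underlies much of the convergence theory for switching graphs \cite{Moreau,Lin,ShiJ}. It also gives each node a transient guarantee that does not depend on the network size, as is required in the design of large systems \cite{Besselink}.

Negative weights arise in optimized averaging \cite{Xiao} and in models of faulty or antagonistic links \cite{SAB}. Work on such networks has concentrated on whether consensus is reached, using effective resistances \cite{ZB,Chen} or eventual positivity \cite{Chen,Fontan}. For undirected switching graphs, Anderson, Shi and Trumpf \cite{AST} gave a convergence analysis based on complete observability. It works in the Euclidean norm and admits negative links as long as the Laplacian is positive semi-definite. They point out that the maximum state difference can then increase, however weak the negative links are. The Euclidean norm limits the increase to a factor $\sqrt{N/2}$ on $N$ nodes.

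In this paper we determine how far that bound can be improved when the negative links are weak. The worst-case growth remains a power of $N$, and we find the power. Switching does not raise it, but it allows a single negative link to attain it.

\subsection{The Model}

The nodes $1,\dots,N$ carry real states that evolve according to
\begin{align}\label{sys}
\frac{d}{dt}x_i(t)=\sum_{j=1}^N a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad t\geq 0 .
\end{align}
The weights $a_{ij}(t)=a_{ji}(t)$ are bounded and piecewise continuous, and may have either sign. Let $L^+(t)$ and $L^-(t)$ be the Laplacians of the nonnegative weights $\max\{a_{ij}(t),0\}$ and $\max\{-a_{ij}(t),0\}$. Then (\ref{sys}) reads $\dot x=-L(t)x$ with $L=L^+-L^-$, and the average $x_{\rm ave}$ of the states is constant. We write $\one$ for the vector of ones and $e_i$ for the unit vectors. Throughout, we fix $\eps\in(0,1)$ and assume the following.

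\medskip

\noindent{\bf Margin Assumption}. For all $t\geq0$, the matrix $\eps L^+(t)-L^-(t)$ is positive semi-definite.

\medskip

In words, the Laplacian would remain positive semi-definite if all negative weights were multiplied by $1/\eps$. The excluded value $\eps=1$ gives the Negative-Link Assumption of \cite{AST}. As in \cite{AST}, a network is {\it jointly connected} if there are $\delta,T>0$ such that, for every $s\geq 0$, the pairs with $\int_s^{s+T}a_{ij}(t)dt\geq\delta$ form a connected graph on the $N$ nodes.

\begin{definition}
Let $\Delta(x)=\max_i x_i-\min_i x_i$. The overshoot of a network is the supremum of $\Delta(x(t))/\Delta(x(0))$ over $t\geq0$ and non-constant $x(0)$. We denote by $\Omega_N(\eps)$ the supremum of the overshoot over all $N$-node networks satisfying the Margin Assumption.
\end{definition}

\subsection{Main Results}

For $0<\beta<1$ put
$$
m(\beta)=\max_{\tau>0}\frac{\sinh(\beta\tau)}{\cosh\tau}.
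$$
This function is increasing and convex, and $m(\beta)\leq\beta$. Hence $(1-\beta^2)/(1+m(\beta)^2)$ decreases continuously and strictly from $1$ to $0$.

\begin{definition}\label{deftheta}
The overshoot exponent is $\theta=\theta(\eps)=(1-\beta)/2$, where $\beta\in(0,1)$ is the solution of
\begin{align}\label{beta}
\eps=\frac{1-\beta^2}{1+m(\beta)^2}.
\end{align}
\end{definition}

The exponent increases from $0$ to $1/2$ with $\eps$. Since $m(\beta)\to1$ as $\beta\to1$, we have $\theta\sim\eps/2$ as $\eps\to0$. Since $m(1/2)^2=1/8$, we have $\theta(2/3)=1/4$.

\begin{theorem}\label{thm1}
For all $\eps\in(0,1)$ and $N\geq2$,
$$
\frac{N^\theta}{45}\ \leq\ \Big(\frac{\theta^3N}{250}\Big)^{\theta}\ \leq\ \Omega_N(\eps)\ \leq\ \Big(\frac N2\Big)^{\theta}.
$$
The lower bound is achieved by a time-invariant planar network of degree at most four whose positive links form a spanning path.
\end{theorem}

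The ratio of the two bounds adjacent to $\Omega_N(\eps)$ tends to one as $\eps\to0$, uniformly in $N$. For instance, $\Omega_N(c/\ln N)\to e^{c/2}$ as $N\to\infty$, for every $c>0$.

The network of Theorem \ref{thm1} has many negative links. Under switching, one is enough.

\begin{theorem}\label{thm2}
Let $\eps\in(0,1)$ and $0<\theta'<\theta(\eps)$. For all sufficiently large $N$ there is an $N$-node network with periodic, piecewise constant weights which satisfies the Margin Assumption, has $a_{12}(t)\equiv-1$ and all other weights positive, and has a trajectory with
$$
x_1(t)-x_2(t)\ \geq\ N^{\theta'}\Delta(x(0))>0
$$
at some time $t$.
\end{theorem}

In contrast, if the weights are constant and $\{1,2\}$ is the only negative link, then $|x_1(t)-x_2(t)|\leq\Delta(x(0))/(1-\eps)$; see Remark \ref{static}.

\subsection{Generalizations}

The construction behind Theorem \ref{thm1} also limits the improvement of the exponential and robust consensus estimates of \cite{AST}.

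\subsubsection{Other Norms}

Exponential consensus is defined in \cite{AST} by the case $q=2$ of the estimate
\begin{align}\label{expc}
|x_i(t)-x_{\rm ave}|\leq C\,\|x(t_0)-x_{\rm ave}\one\|_q\,e^{-\gamma(t-t_0)},\qquad t\geq t_0\geq 0 ,
\end{align}
required for all nodes and all trajectories. The estimate becomes stronger as $q$ grows.

\begin{theorem}\label{thm3}
Let $1\leq q\leq\infty$ and $d=\theta-\min\{1/q,\,1-1/q\}$. Under the Margin Assumption the following hold.
\begin{itemize}
\item[(i)] If $d\leq0$, then $\|x(t)-x_{\rm ave}\one\|_q$ is non-increasing.
\item[(ii)] If $d>0$, then the largest factor by which this norm can grow, over all $N$-node networks, lies between $N^d/45$ and $N^d$.
\item[(iii)] If $q\leq1/\theta$, every jointly connected network satisfies (\ref{expc}) with $C=2$ and some $\gamma>0$ depending on the network. If $q>1/\theta$, the network of Theorem \ref{thm1} violates (\ref{expc}) for every $\gamma\geq0$ and every $C<N^{\theta-1/q}/45$.
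\end{itemize}
\end{theorem}

\subsubsection{Robust Consensus}

Next let each node be subject to a piecewise continuous disturbance:
\begin{align}\label{noise}
\dot x=-L(t)x+w(t),\qquad |w_i(t)|\leq1,\qquad x(0)=0 .
\end{align}

\begin{theorem}\label{thm4}
Suppose that the Margin Assumption holds and that the second smallest eigenvalue of $L(t)$ is at least $\lambda>0$ for all $t$. Then along (\ref{noise}),
$$
\Delta(x(t))\leq N^\theta(2+\ln N)/\lambda .
$$
For every $N\geq2$ there are a time-invariant network satisfying these hypotheses and a constant disturbance for which $\lim_{t\to\infty}\Delta(x(t))\geq 2N^\theta/(45\lambda)$.
\end{theorem}

Without negative links the same proof gives the upper bound $(2+\ln N)/\lambda$.

\subsection{Some Remarks}

The closest earlier work is that of Liskevich and Semenov \cite{LS}, who studied the difference of two symmetric Markov generators when one is form-bounded by the other. Lemma \ref{lem1} below is their inequality; its left half goes back to Stroock and Varopoulos \cite{Stroock,Varopoulos}. Theorem \ref{thm3}(i) is a time-varying, finite-dimensional version of their perturbation theorem, and our upper bounds rest on it. We claim novelty for the lower bounds. They show that this range of $q$ cannot be enlarged, even on finite graphs and even if contractivity is weakened to boundedness. We know of no earlier proof of this. For Schr\"odinger operators the corresponding range, which is a different one, is known to be sharp through power-law solutions for the inverse-square potential \cite{KPS}. Our state profile is likewise a power law.

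A margin $\eps<1$ is also what makes joint connectivity sufficient for consensus. Theorem 4 of \cite{AST}, as stated in the arXiv version, asserts this sufficiency for $\eps=1$, where it can fail. The triangle with $a_{12}=a_{23}=2$ and $a_{13}=-1$ has Laplacian $vv\T$ with $v=(1,-2,1)\T$, so $(1,0,-1)\T$ is an equilibrium. This is the clustering effect described by Zelazo and B\"urger \cite{ZB}. All examples in our theorems do reach exponential consensus.

Slowing down time does not change the overshoot. The examples in Theorems \ref{thm1} and \ref{thm2} can therefore be rescaled to have arbitrarily small weights and arbitrarily long dwell times. The ratios between their weights, however, depend on $N$, and we claim no lower bound for networks with comparable weights.

\section{Proofs of Statements}

Let $\mathscr K$ be the set of signed Laplacians, of the size under consideration, for which $\eps L^+-L^-$ is positive semi-definite. The condition says that
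$$
\sum_{i<j}\min\{a_{ij},\eps a_{ij}\}(z_i-z_j)^2\geq0\quad\mbox{for all } z.
$$
Since $a\mapsto\min\{a,\eps a\}$ is superadditive, $\mathscr K$ is a convex cone. It contains all Laplacians with nonnegative weights, and its members satisfy $L\geq(1-\eps)L^+\geq0$. We write $\sigma^{[r]}={\rm sgn}(\sigma)|\sigma|^r$. The number $\beta$ is always the one in Definition \ref{deftheta}, and $\alpha=1-\beta=2\theta$.

\subsection{Proof of Theorem \ref{thm1}}

We begin with the upper bound, and include the short proofs because their equality cases guide the construction.

\begin{lemma}[\cite{LS}]\label{lem1}
For $0<b<1$ and all real $\sigma,\rho$,
$$
(1-b^2)(\sigma-\rho)^2\leq\big(\sigma^{[1-b]}-\rho^{[1-b]}\big)\big(\sigma^{[1+b]}-\rho^{[1+b]}\big)\leq\big(1+m(b)^2\big)(\sigma-\rho)^2 .
$$
\end{lemma}

\noindent{\it Proof.} The case $\sigma\rho=0$ is clear. Otherwise, by homogeneity and symmetry, take $\sigma=e^\tau$ and $\rho=\pm e^{-\tau}$ with $\tau\geq0$. With the plus sign, $(\sigma-\rho)^2=4\sinh^2\tau$ and the middle term is $4(\sinh^2\tau-\sinh^2b\tau)$; now use $0\leq\sinh b\tau\leq b\sinh\tau$. With the minus sign, $(\sigma-\rho)^2=4\cosh^2\tau$ and the middle term is $4(\cosh^2\tau+\sinh^2b\tau)$; now use the definition of $m$. \hfill$\square$

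\begin{lemma}\label{lem2}
If $\theta\leq1/q\leq1-\theta$ and $c\in\mathbb R$, then $\|x(t)-c\one\|_q$ is non-increasing along (\ref{sys}).
\end{lemma}

\noindent{\it Proof.} We may take $c=0$. The case $q=2$ follows from $L\geq0$. Otherwise let $b=|1-2/q|\in(0,\beta]$ and $\sigma_i=x_i^{[q/2]}$. Then $x_i$ and $x_i^{[q-1]}$ equal $\sigma_i^{[1-b]}$ and $\sigma_i^{[1+b]}$ in some order. By Lemma \ref{lem1},
\begin{align*}
\frac1q\frac{d}{dt}\|x\|_q^q&=-\sum_{i<j}a_{ij}(x_i-x_j)\big(x_i^{[q-1]}-x_j^{[q-1]}\big)\\
&\leq-(1-b^2)\,\sigma\T L^+\sigma+\big(1+m(b)^2\big)\,\sigma\T L^-\sigma .
\end{align*}
This is nonpositive because $\eps\leq(1-b^2)/(1+m(b)^2)$. \hfill$\square$

\medskip

Take $q=1/\theta$ and let $c$ be the midpoint of the range of $x(0)$. Then
$$
\Delta(x(t))\leq2^{1-\theta}\|x(t)-c\one\|_q\leq2^{1-\theta}\|x(0)-c\one\|_q\leq(N/2)^\theta\Delta(x(0)),
$$
which is the upper bound. The lower bound comes from the next lemma.

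\begin{lemma}\label{lem3}
Let $\theta^3N\geq250$. There are $L\in\mathscr K$ and vectors $x^0,y\in\mathbb R^N$ with zero sum such that:
\begin{itemize}
\item[(a)] the graph of $L$ is planar with degree at most four, and its positive links form a spanning path;
\item[(b)] $L$ is a sum of members of $\mathscr K$ having exactly one negative link each;
\item[(c)] for some $h>0$, the vector $x^0$ has $\lfloor N/2\rfloor$ entries $h$, as many entries $-h$, and one zero entry if $N$ is odd;
\item[(d)] $(I+L)y=x^0$ and $\Delta(y)\geq(\theta^3N/250)^\theta\Delta(x^0)$.
\end{itemize}
\end{lemma}

The idea is to make both halves of Lemma \ref{lem1} nearly tight at once. Each node is a point $\sigma$ of the real line and has $y_\sigma=\sigma^{[\alpha]}$. Positive links join neighboring points. Negative links join points of opposite sign whose ratio gives equality on the right of Lemma \ref{lem1}. The negative links push the outermost states apart, and a large reservoir of nodes with nearly equal states supplies what they draw.

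\medskip

\noindent{\it Proof.} {\bf Step 1: constants.} Let $\tau$ attain the maximum in $m(\beta)$. Put
$$
\eta=e^{-2\tau},\qquad B=\frac{1+\eta}{1+\eta^{1+\beta}}\geq1 .
$$
The second case in the proof of Lemma \ref{lem1} gives $1+m(\beta)^2=(1+\eta^\alpha)(1+\eta^{1+\beta})/(1+\eta)^2$. Hence (\ref{beta}) becomes
\begin{align}\label{pump}
\eps\,\frac{1+\eta^\alpha}{1+\eta}=\alpha(1+\beta)B .
\end{align}
Stationarity at $\tau$ means $\tanh(\beta\tau)\tanh\tau=\beta$. Since $\tanh(\beta\tau)<\beta\tau$, we get $\tau>1$. The number $\xi=\tanh(\beta\tau)$ then satisfies $\xi\leq\beta/\tanh1\leq3\beta/2$ and $\xi^2\leq\beta$. Consequently
\begin{align}\label{eta}
\eta<\frac12,\qquad \eta^{-\beta}-1=\frac{2(\xi+\xi^2)}{1-\xi^2}\leq\frac{5\beta}{\alpha}.
\end{align}

\noindent{\bf Step 2: nodes and rings.} Let $n=\lfloor\sqrt{\theta^3N/5}\rfloor$, so that $n\geq7$ and $N\geq40n^2/\alpha^3$. Put
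$$
\Lambda_0=\{2,3,\dots,n\}\cup\{2/\eta,3/\eta,\dots,n/\eta\}.
$$
Let the reservoir $\Lambda_1$ be any set of $\lfloor N/2\rfloor-|\Lambda_0|$ points of $(n,n+1)\setminus\Lambda_0$. Its size satisfies
\begin{align}\label{res}
|\Lambda_1|\geq20n^2/\alpha^3-2n\geq16n^2/\alpha^3 .
\end{align}
The nodes are the real numbers $\pm1/\kappa$ with $\kappa\in\Lambda_0\cup\Lambda_1$, together with $0$ if $N$ is odd. The largest node is $1/2$ and the smallest positive node is $\eta/n$. Define
$$
y_\sigma=\sigma^{[\alpha]},\qquad x^0_\sigma=(1+\alpha)n^{-\alpha}\,{\rm sgn}(\sigma).
$$
Both vectors have zero sum, and (c) holds. Since $n\geq\frac78\sqrt{\theta^3N/5}$,
\begin{align}\label{gain}
\frac{\Delta(y)}{\Delta(x^0)}=\frac{(n/2)^\alpha}{1+\alpha}\geq\Big(\frac{n^2}{4e^2}\Big)^\theta\geq\Big(\frac{\theta^3N}{250}\Big)^\theta .
\end{align}

A {\it gap} is an interval $g=(\rho,\sigma)$ between consecutive nodes. For non-consecutive nodes $u<v$, the {\it ring} $R(u,v)$ is the Laplacian with a link of weight $1/(\sigma-\rho)$ across each gap $(\rho,\sigma)\subset[u,v]$, and a link $\{u,v\}$ of weight $-\eps/(v-u)$. By the Cauchy--Schwarz inequality,
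$$
\frac{(z_v-z_u)^2}{v-u}\leq\sum_{(\rho,\sigma)\subset[u,v]}\frac{(z_\sigma-z_\rho)^2}{\sigma-\rho},
$$
so $R(u,v)\in\mathscr K$. Therefore
\begin{align}\label{L0}
L_0=\frac1{\alpha\beta}\sum_{i=2}^n\Big(R(-\eta/i,\,1/i)+R(-1/i,\,\eta/i)\Big)\in\mathscr K .
\end{align}
The ends of these rings are indeed non-consecutive, as one of the nodes $\pm\eta/i$ lies between them.

\medskip

\noindent{\bf Step 3: flows across the gaps.} For a gap $g=(\rho,\sigma)$ define the upward flow and the demand by
$$
J_g=-\sum_{v\geq\sigma}(L_0y)_v,\qquad D_g=\sum_{v\geq\sigma}(y_v-x^0_v).
$$
We claim that
\begin{align}\label{claim}
J_g\geq D_g\quad\mbox{for every gap } g .
\end{align}
The vectors $L_0y$, $y$ and $x^0$ are odd under $v\mapsto-v$. Both sides of (\ref{claim}) are thus unchanged when $g$ is reflected, and we may assume $\sigma>0$.

Only links that cross $g$ contribute to $J_g$. A ring $R(u,v)$ has such links exactly when it covers $g$, that is, when $g\subset[u,v]$. Its contribution to $\alpha\beta J_g$ is then $\eps(y_v-y_u)/(v-u)-S_g$, where $S_g=(y_\sigma-y_\rho)/(\sigma-\rho)$. By (\ref{pump}), for either ring of index $i$ in (\ref{L0}) this contribution equals
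\begin{align}\label{contr}
\alpha(1+\beta)B\,i^\beta-S_g .
\end{align}
If $\rho>0$, the mean value theorem gives a number $s$ with $1/s\in g$ and $S_g=\alpha s^\beta$. The first ring of index $i$ then covers $g$ if and only if $i\leq s$, and the second if and only if $i\leq\eta s$. If $\rho\leq0$, then $\sigma=\eta/n$ and $S_g=(n/\eta)^\beta$.

\medskip

\noindent{\it Case 1: $\rho>0$ and $s<n+1$.} Here the restriction $i\leq n$ is automatic. For real $r>0$ let $\nu(r)$ be the number of integers in $[2,r]$, and put
$$
F(r)=(1+\beta)\sum_{2\leq i\leq r}i^\beta-\nu(r)\,r^\beta .
$$
The definition of $B$ gives $B-1=\eta(1-B\eta^\beta)$. Summing (\ref{contr}) over the covering rings, we obtain
\begin{align}\label{J}
\beta J_g=B\big(F(s)+F(\eta s)\big)+(B-1)\,s^\beta\big(\nu(s)-\nu(\eta s)/\eta\big).
\end{align}
The last term is nonnegative. Indeed, if $\nu(\eta s)>0$, then $\nu(\eta s)\leq\eta s-1\leq\eta(s-2)\leq\eta\nu(s)$ by (\ref{eta}). We next show that
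\begin{align}\label{F}
F(r)\geq\beta\sum_{2\leq i\leq r}i^{-\alpha}.
\end{align}
For $r<2$ both sides vanish. For $k=\lfloor r\rfloor\geq2$ we have
$$
F(r)\geq F_k:=(1+\beta)\sum_{i=2}^ki^\beta-(k-1)(k+1)^\beta .
$$
Now $F_1=0$, and $(k+1)^\beta\leq k^\beta(1+\beta/k)$ yields
$$
F_k-F_{k-1}=(k-1+\beta)k^\beta-(k-1)(k+1)^\beta\geq\beta k^{-\alpha}.
$$
This proves (\ref{F}). From (\ref{J}), (\ref{F}), $B\geq1$ and $i^{-\alpha}\geq(i/\eta)^{-\alpha}$ we get
$$
J_g\ \geq\sum_{2\leq i\leq s}i^{-\alpha}+\sum_{2\leq i\leq\eta s}i^{-\alpha}\ \geq\sum_{\kappa\in\Lambda_0,\ \kappa<s}\kappa^{-\alpha}\ \geq\ D_g .
$$
For the last inequality, note that the nodes above $g$ are the $1/\kappa$ with $\kappa<s$. Each contributes at most $\kappa^{-\alpha}$ to $D_g$, and the contribution is negative if $\kappa\in\Lambda_1$.

\medskip

\noindent{\it Case 2: $\rho\leq0$, or $\rho>0$ and $s\geq n+1$.} Now $S_g\leq(n/\eta)^\beta$. Thus (\ref{contr}) is at least the negative number $\alpha i^\beta-(n/\eta)^\beta$. Using $\sum_{i=1}^ni^\beta\geq n^{1+\beta}/(1+\beta)$, the inequality $\alpha/(1+\beta)\geq1-2\beta$, and (\ref{eta}), we find
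$$
J_g\geq\frac2{\alpha\beta}\sum_{i=1}^n\Big(\alpha i^\beta-(n/\eta)^\beta\Big)\geq-\frac{2n^{1+\beta}}{\alpha\beta}\Big(2\beta+\frac{5\beta}\alpha\Big)\geq-\frac{14\,n^{1+\beta}}{\alpha^2}.
$$
All nodes $1/\kappa$ with $\kappa\in\Lambda_1$ lie above $g$, and each contributes at most $-\alpha n^{-\alpha}$ to $D_g$. At most $2n$ other nodes lie above $g$, and each contributes at most $1$. By (\ref{res}),
$$
D_g\leq2n-\frac{16\,n^{1+\beta}}{\alpha^2}\leq-\frac{14\,n^{1+\beta}}{\alpha^2}.
$$
This completes the proof of (\ref{claim}).

\medskip

\noindent{\bf Step 4: removing the surplus.} Obtain $L$ from $L_0$ by adding across each gap $g=(\rho,\sigma)$ the weight $(J_g-D_g)/(y_\sigma-y_\rho)$. These weights are nonnegative by (\ref{claim}), so $L\in\mathscr K$. The weight added across $g$ lowers the flow across $g$ to $D_g$ and affects no other gap. Hence the entries of $y+Ly-x^0$ sum to zero above every gap. Their total is also zero, so $(I+L)y=x^0$. With (\ref{gain}) this gives (d).

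The two rings of index $2$ cover all gaps, so the positive links form a spanning path. The negative links $\{-\eta/i,1/i\}$ are nested with distinct ends and can be drawn above the real line. Their mirror images can be drawn below it. This gives (a). Attaching the added weights to one of the rings gives (b). \hfill$\square$

\medskip

Since $L\geq0$, Lemma \ref{lem3}(d) gives $y=\int_0^\infty e^{-t}e^{-tL}x^0dt$. As $\Delta$ is a seminorm and $e^{-t}dt$ is a probability measure, there is a time $t_*$ with
\begin{align}\label{peak}
\Delta(e^{-t_*L}x^0)\geq(\theta^3N/250)^\theta\,\Delta(x^0).
\end{align}
If $\theta^3N<250$, then (\ref{peak}) holds trivially for a path with positive weights, $x^0=e_1-e_2$ and $t_*=0$. Finally, $(\theta^3/250)^\theta$ decreases on $(0,1/2]$, so it is at least $2000^{-1/2}>1/45$. This proves Theorem \ref{thm1}.

\subsection{Proof of Theorem \ref{thm2}}

We let clusters of nodes imitate a fixed network from Lemma \ref{lem3}, with the link $\{1,2\}$ playing each negative link in turn. We then repeat the process inside the two extreme clusters.

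\medskip

\noindent{\bf Step 1: available operations.} Let $N\geq3$. Let $\mathscr K_1$ consist of the $L\in\mathscr K$ with $a_{12}\leq0$ and all other weights nonnegative. Let $\mathscr S$ be the closure of the set of finite products of matrices $e^{-L}$, $L\in\mathscr K_1$. It is closed under multiplication, and its members fix $\one$.

It suffices to find $\Phi\in\mathscr S$ and a non-constant $x$ with
\begin{align}\label{goal}
(\Phi x)_1-(\Phi x)_2>N^{\theta'}\Delta(x).
\end{align}
Indeed, the strict inequality then holds for some finite product. Choose $L_*\in\mathscr K_1$ with $a_{12}$ negative and sufficiently small in modulus, and all other weights equal to one. The inequality survives adding a small positive multiple of $L_*$ to each Laplacian in the product. Each factor can then be written as $e^{-tL}$ with $t>0$, $L\in\mathscr K$, $a_{12}=-1$ and all other weights positive. Repeating the factors periodically gives the required network.

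We need two kinds of members of $\mathscr S$. First, suppose that a set $C$ of nodes does not contain both $1$ and $2$. Replacing the states in $C$ by their mean is then in $\mathscr S$, being the long-time limit of the dynamics of the complete graph on $C$. Second, let $\Pi$ be the orthogonal projection that averages over each of several disjoint sets of this kind, and let $A\in\mathscr K_1$. Since $\Pi e^{-A/r}\Pi=\Pi\big(I-\Pi A\Pi/r+O(r^{-2})\big)\Pi$,
\begin{align}\label{zeno}
e^{-\Pi A\Pi}\,\Pi=\lim_{r\to\infty}\big(\Pi e^{-A/r}\Pi\big)^r\in\mathscr S .
\end{align}

\noindent{\bf Step 2: a fixed amplifier.} Fix an even $M$ so large that $\theta^3M\geq250$ and that $G=M^\theta/50$ satisfies
\begin{align}\label{G}
\ln G/\ln(M/2)>\theta' .
\end{align}
Apply Lemma \ref{lem3} with $M$ nodes, and let $z^0=x^0/h\in\{-1,1\}^M$. By (\ref{peak}), Lemma \ref{lem3}(b) and the Lie product formula, there is a finite product $\Psi=e^{-A_p}\cdots e^{-A_1}$ with
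$$
\Delta(\Psi z^0)>2G ,
$$
where each $A_j$ is an $M\times M$ member of $\mathscr K$ with exactly one negative link.

\medskip

\noindent{\bf Step 3: imitation by clusters.} Let $C_1,\dots,C_M\subset\{3,\dots,N\}$ be disjoint sets of $K$ nodes each, and suppose that the state equals $z_k$ throughout $C_k$. Let $\{k,l\}$ be the negative link of $A_j$. For this factor only, enlarge $C_k$ by node $1$ and $C_l$ by node $2$, and take these two nodes as the representatives of their clusters. Choose any representative in each other cluster. Let $A\in\mathscr K_1$ be the copy of $KA_j$ on the representatives, and let $\Pi$ average over each of the $M$ resulting clusters.

The operation (\ref{zeno}) first replaces $z_k$ by $(Kz_k+x_1)/(K+1)$ and $z_l$ by $(Kz_l+x_2)/(K+1)$. It then multiplies the vector $z$ by $\exp(-KW^{-1}A_j)$, where $W$ is the diagonal matrix of the cluster sizes, each $K$ or $K+1$. Nodes $1$ and $2$ end with the values of their clusters. This is a linear map of $(z,x_1,x_2)\in\mathbb R^{M+2}$ that depends only on $j$ and $K$. As $K\to\infty$ it converges to a map that sends $z$ to $e^{-A_j}z$.

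Start from $(z,x_1,x_2)=(z^0,1,-1)$ and perform these operations for $j=1,\dots,p$. Then average node $1$ with a cluster at which $\Psi z^0$ is largest, and node $2$ with one at which it is smallest. The final value of $x_1-x_2$ tends to $\Delta(\Psi z^0)$ as $K\to\infty$. It therefore exceeds $2G$ for all $K\geq K_0$, where $K_0$ does not depend on $N$.

\medskip

\noindent{\bf Step 4: iteration.} Call a state {\it $K$-split} if $x_1>x_2$ and each of these two values is also held by at least $K$ of the nodes $3,\dots,N$. In a $(KM/2)$-split state we can form $M/2$ clusters of size $K$ with value $x_1$, and $M/2$ with value $x_2$. All our operations are linear and fix $\one$. So for $K\geq K_0$, Step 3 turns such a state into a $K$-split state and multiplies $x_1-x_2$ by more than $G$.

Let $\ell$ be the largest integer with $2+2K_0(M/2)^\ell\leq N$. Start from a $K_0(M/2)^\ell$-split state in $\{-1,1\}^N$ and apply Step 3 a total of $\ell$ times. This multiplies $x_1-x_2$, initially equal to $\Delta(x)$, by at least $G^\ell$. Since $\ell=\ln N/\ln(M/2)+O(1)$, condition (\ref{G}) gives (\ref{goal}) for all large $N$. This proves Theorem \ref{thm2}.

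\begin{remark}\label{static}
A small-gain argument shows that Theorem \ref{thm2} needs switching. Let $L=L^+-bff\T\in\mathscr K$ be constant, with $f=e_1-e_2$ and $L^-=bff\T$, $b>0$. Then $u=x_1-x_2$ satisfies
$$
u(t)=f\T e^{-tL^+}x(0)+b\int_0^tk(t-s)u(s)ds,\qquad k(t)=f\T e^{-tL^+}f\geq0 .
$$
The margin forces $f\perp\ker L^+$, so $\int_0^\infty k(t)dt$ is the effective resistance $r=f\T(L^+)^\dagger f$. Testing the margin on $(L^+)^\dagger f$ gives $br\leq\eps$, as in \cite{ZB}. The first term above has modulus at most $\Delta(x(0))$. Hence $|u(t)|\leq\Delta(x(0))/(1-\eps)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm3}}

Part (i) is contained in Lemma \ref{lem2}.

For (ii), put $z=x-x_{\rm ave}\one$, $p=1/\theta$ and $p'=1/(1-\theta)$. The condition $d>0$ means $q>p$ or $q<p'$. By Lemma \ref{lem2} and H\"older's inequality,
\begin{align*}
&\|z(t)\|_q\leq\|z(t)\|_p\leq\|z(0)\|_p\leq N^d\|z(0)\|_q&&\mbox{if } q>p,\\
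&\|z(t)\|_q\leq N^d\|z(t)\|_{p'}\leq N^d\|z(0)\|_{p'}\leq N^d\|z(0)\|_q&&\mbox{if } q<p'.
\end{align*}
For the lower bounds take $\Phi=e^{-t_*L}$ and $x^0$ from (\ref{peak}). The vector $x^0$ has zero sum and $\Delta(x^0)=2\|x^0\|_\infty$. Hence
\begin{align}\label{inf}
\|\Phi x^0\|_q\geq\|\Phi x^0\|_\infty\geq\frac{N^\theta}{45}\|x^0\|_\infty\geq\frac{N^{\theta-1/q}}{45}\|x^0\|_q ,
\end{align}
which settles $q>p$. Next choose $f=e_i-e_j$ with $f\T\Phi x^0=\Delta(\Phi x^0)$. As $\Phi$ is symmetric, $\|\Phi f\|_1\|x^0\|_\infty\geq\Delta(\Phi x^0)$, so $\|\Phi f\|_1\geq2N^\theta/45$. Therefore
$$
\|\Phi f\|_q\geq N^{1/q-1}\|\Phi f\|_1\geq\frac{N^{\theta-1+1/q}}{45}\|f\|_q ,
$$
which settles $q<p'$.

The second claim of (iii) follows from (\ref{inf}). For the first we use the following result of Anderson \cite{Anderson}, in the form of \cite[Lemma 1]{AST}. Let $Q(t)$ be symmetric, positive semi-definite, bounded and piecewise continuous, with $\int_s^{s+T}Q(t)dt\geq cI$ for some $c,T>0$ and all $s\geq0$. Then there are $C_0,\gamma_0>0$ such that the transition matrix of $\dot z=-Q(t)z$ from time $t_0$ to time $t\geq t_0$ has norm at most $C_0e^{-\gamma_0(t-t_0)}$.

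The vector $z$ solves this equation with $Q=L+\one\one\T/N$. The integral condition holds by joint connectivity and $L\geq(1-\eps)L^+$. Together with Lemma \ref{lem2}, this gives for $q\leq p$ and some $C_1\geq1$
$$
\|z(t)\|_\infty\leq\min\big\{1,\,C_1e^{-\gamma_0(t-t_0)}\big\}\,\|z(t_0)\|_q .
$$
Choose $r\in(0,1]$ with $C_1^r\leq2$. Since $\min\{1,a\}\leq a^r$ for $a\geq0$, we obtain (\ref{expc}) with $C=2$ and $\gamma=r\gamma_0$.

\subsection{Proof of Theorem \ref{thm4}}

Let $\Phi(t,s)$ be the transition matrix of (\ref{sys}), so that $x(t)=\int_0^t\Phi(t,s)w(s)ds$. Theorem \ref{thm1} and the decay of the Euclidean norm on $\one^\perp$ give
$$
\Delta\big(\Phi(t,s)w(s)\big)\leq\min\big\{2N^\theta,\ \sqrt{2N}\,e^{-\lambda(t-s)}\big\}.
$$
Use the first bound for $t-s\leq(\ln N)/(2\lambda)$ and the second otherwise. Integration yields $\Delta(x(t))\leq(N^\theta\ln N+\sqrt2)/\lambda$, which implies the upper bound.

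For the lower bound take $L$, $x^0$ and $y$ from Lemma \ref{lem3}. If $\theta^3N<250$, take instead $L=0$ and $x^0=y=e_1-e_2$. The Laplacian $\lambda(L+I-\one\one\T/N)$ belongs to $\mathscr K$, and its second smallest eigenvalue is at least $\lambda$. With this Laplacian and $w=x^0/\|x^0\|_\infty$, the solution of (\ref{noise}) converges to $y/(\lambda\|x^0\|_\infty)$. Hence
$$
\lim_{t\to\infty}\Delta(x(t))=\frac{2\Delta(y)}{\lambda\,\Delta(x^0)}\geq\frac{2N^\theta}{45\lambda}.
$$

\section{Conclusions}

For undirected signed networks with margin $\eps\in(0,1)$, the worst-case overshoot equals $N^{\theta(\eps)}$ up to an absolute constant, for fixed and for switching weights alike. In this class, the Euclidean norm in the exponential consensus estimate of \cite{AST} can be replaced by the $\ell^q$ norm, with a size-independent prefactor, exactly when $q\leq1/\theta(\eps)$. The same exponent governs a single negative link under switching and, given a spectral gap, the response to bounded disturbances. In these last two results the exact order remains open, by a factor $N^{o(1)}$ and a factor of order $\ln N$ respectively.

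\end{document}
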